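# Clusterization in D-optimal designs with point sensors: how many clusters, and where

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal designs for inverse problems often put several sensors at one location. Daon studied this effect by characterizing Bayesian D-optimal designs in a model that allows every unit-norm functional as a measurement. That model excludes point sensors, and the characterization does not determine whether any two measurements coincide.

We characterize exact D-optimal designs of $m$ point sensors, for large $m$, in a class of infinite-dimensional problems that contains the 1D heat equation with a general Gaussian prior. (a) We find the number of distinct locations of every optimal design, exactly outside very narrow transition windows and to within one inside them. The $k$th location appears when the signal-to-noise ratio of the $k$th mode crosses an explicit threshold, which tends to $1/(2\pi)$. (b) We find the information gain and the posterior covariance and, outside these windows, the locations and their multiplicities. Errors are smaller than any power of $1/k$. (c) For general analytic families of measurements that vanish at a point, we prove that optimal designs use $O(\log m)$ locations, even under analytic model error. (d) We prove that for the heat equation on a ring and large $m$, optimal designs are equally spaced. Eigenvalue decay alone therefore does not explain clusterization.

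## 1 Introduction

An experimenter who can afford $m$ sensors has to decide where to put them. In an inverse problem, the sensors record a smoothed image of an unknown function, such as the temperature of a body some time after it was heated. One might expect an optimal placement to cover the domain more finely as $m$ grows. In computations, the sensors often pile up at a few points instead. We prove that this must happen in a basic class of inverse problems, and we find the points.

### 1.1 D-optimal Designs

A Bayesian D-optimal design maximizes the expected information gain $\Psi$ [1]. Suppose that the problem is linear and Gaussian, with independent errors of variance $\sigma^2$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the prior covariance of the observed state.

Daon [4, Theorem 5.7] characterized the optimal measurement operator $\mathcal O$ when its rows may be arbitrary unit vectors. The operator $\mathcal O^*\mathcal O$ has some rank $k$ and is diagonal in the prior eigenbasis. Its eigenvalues $\eta_j$ are given by water-filling, the posterior variances of the modes are $(\lambda_j^{-1}+\sigma^{-2}\eta_j)^{-1}$, and

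$$\Psi=\tfrac12\sum_{j=1}^k\log(1+\sigma^{-2}\lambda_j\eta_j).\tag{1}$$

Finite-dimensional versions are known in communications [20] and in frame theory [10]. Kleywegt, Milz, Singh and Xie [15] recently treated all symmetric convex spectral criteria. All of these results rely on the freedom to point a measurement vector in any direction.

### 1.2 A model problem: the 1D heat equation

The motivating example of [4] lacks this freedom. A unit rod, with its ends held at temperature zero, starts from an unknown temperature with prior $\mathcal N(0,(-\Delta)^{-1})$. At time $T$ its temperature is read at $m$ points. Here

$$\lambda_j=(\pi j)^{-2}e^{-2\pi^2Tj^2},$$

and the available measurements form a curve instead of a sphere. The exclusion of point evaluations is named in [4] as the main limitation of that work.

### 1.3 Measurement Clusterization

A design is *clustered* if two of its measurements are identical. For the heat equation, [4] observes clusterization numerically and explains it by a heuristic pigeonhole argument. A second argument there, based on Carathéodory's theorem, concerns designs with real weights.

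Sparsity of weighted designs is well understood when there are finitely many parameters [5, 18]. For nonlinear models, the support can grow with the prior uncertainty [3]. For polynomial regression of fixed degree, the optimal points are classical [12], and exact designs have also been studied [11]. In infinite dimensions, recent work bounds the maximal information gain [13] and develops algorithms that penalize colliding sensors [17]. We know of no earlier result that counts or locates the clusters of exact optimal designs in an infinite-dimensional inverse problem. An approximation argument alone cannot do so, because it does not distinguish close sensors from identical ones.

### 1.4 Contribution

We answer three questions.

1. **What are the D-optimal designs of point sensors?** Let $k$ be the largest index such that
$$\frac{m\lambda_k}{\sigma^2}>c_k:=\frac{k-1}{2\cdot16^{k-1}}\binom{2k-2}{k-1}^2 .$$
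The thresholds $c_k$ tend to $1/(2\pi)$. Our main result, Theorem 5.6, shows that for large $m$ *every* D-optimal design has exactly $k$ distinct locations. The only exceptions lie in very narrow windows around the thresholds, where the count can differ by one. The theorem also gives the locations, the multiplicities, the posterior covariance, and formula (1) with new explicit $\eta_j$. In the model problem, the $m$ sensors occupy $\sqrt{\log m/(2\pi^2T)}+O(1)$ points.

2. **Does correlated model error prevent clusterization?** Not in general. Theorem 4.1 bounds the number of locations by $C\log(2+m/\sigma^2)$, for all $m$ and $\sigma$, whenever the signal and the model error are analytic and vanish at a common point.

3. **Is clusterization determined by eigenvalue decay?** No. For the heat equation on a ring, the eigenvalues decay just as they do on the rod. Yet for large $m$ the optimal designs are exactly the equally spaced ones (Theorem 6.1).

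#### 1.4.1 Implications

On the rod, clusterization is a property of every global maximizer, so a better optimizer will not remove it. For most $m$, the cosines of the rescaled optimal locations are very nearly Gauss–Legendre nodes, and the sensors are shared almost equally among them (Corollary 5.7).

#### 1.4.2 Sources of the method

Our reference design is a compromise between two regression orders, of the kind obtained through canonical moments by Lau and Studden [16] and Dette [6]. We construct it with the Szegő recursion [19] and claim no novelty for it. Our reduction to a polynomial model resembles the flat limit of kernel matrices [2]. Bounding a support by counting zeros of an analytic function is an idea from information theory [7]. A relative of Theorem 6.1, for Gaussian polarization, appears in [8].

### 1.5 Limitations

All of our design spaces are one-dimensional. Theorem 5.6 is asymptotic, with a constant that we do not compute, and it requires a rapidly smoothing forward operator that is diagonal in the sine basis. The unit-sphere theorem of [4], by contrast, holds for any spectrum. Inside a transition window we do not decide which of the two possible counts occurs.

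## 2 Preliminaries and Notation

### 2.1 Bayesian Linear Inverse Problems

The unknown $u_0$ has a Gaussian prior with covariance $\Gamma$, and the state is $u=\mathcal Fu_0$. The data are $\mathcal O(u+\varepsilon')+\varepsilon$, with independent errors $\varepsilon'\sim\mathcal N(0,\Gamma_{\rm model})$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_m)$. By [1], the expected information gain is

$$\Psi=\tfrac12\log\det\big(I+\Gamma^{1/2}\mathcal F^*\mathcal O^*\Sigma^{-1}\mathcal O\mathcal F\Gamma^{1/2}\big),\qquad \Sigma=\sigma^2I+\mathcal O\Gamma_{\rm model}\mathcal O^*.$$

A *design* is a list of sensor positions $x_1,\dots,x_m$, with empirical measure $\xi=m^{-1}\sum_i\delta_{x_i}$. It is *D-optimal* if it maximizes $\Psi$ over all such lists. Maximizers exist by compactness. We write $N$ for the number of distinct positions. Except in Section 4, $\Gamma_{\rm model}=0$.

### 2.2 Point Sensors on a Rod

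We rescale the rod to $[0,\pi]$ with measure $dx/\pi$, so that the functions $e_j(x)=\sqrt2\sin jx$ are orthonormal. The following is assumed in Sections 3 and 5.

**Assumption 2.1.** We have $\mathcal Fe_j=\varphi_je_j$, where $\varphi_j>0$ and $\varphi_{j+1}/\varphi_j=O(j^{-A})$ for every $A$. For some $b,p>0$ and all $v$,
$$\langle\Gamma v,v\rangle\ge b\sum_jj^{-p}\langle v,e_j\rangle^2 .$$

The heat equation has $\varphi_j=e^{-\pi^2Tj^2}$. The prior need not commute with $\mathcal F$.

Let $\lambda_j$ be the decreasing eigenvalues of $\mathcal F\Gamma\mathcal F^*$, and let $s_j=m\lambda_j/\sigma^2$. The $\varphi_j$ eventually decrease to zero, so for large $j$ the min–max principle gives

$$bj^{-p}\varphi_j^2\le\lambda_j\le\|\Gamma\|\varphi_j^2 .\tag{2}$$

Hence $s_{j+1}/s_j=O(j^{-A})$ for every $A$. Define

$$\phi(x)=\frac{\sqrt m}{\sigma}\,\Gamma^{1/2}\sum_j\varphi_je_j(x)\,e_j,\qquad Q=\int\phi\phi^*\,d\xi,\qquad d(x,y)=\langle\phi(x),(I+Q)^{-1}\phi(y)\rangle .$$

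Then $2\Psi=\log\det(I+Q)$, and the posterior covariance of $u(x)$ and $u(y)$ is $\sigma^2d(x,y)/m$. We write $d(x)=d(x,x)$ and $M_n(\xi)=(\int e_ie_j\,d\xi)_{i,j\le n}$.

## 3 The Optimization Problem for Point Sensors

### 3.1 Necessary conditions for D-optimality

For a fixed design, let $\psi=(I+Q)^{-1/2}\phi$ and $P=\psi\psi^*$, so that $\operatorname{tr}P(x)=d(x)$.

**Proposition 3.1.** A D-optimal design satisfies, for all $i$, $x$ and $v\in\mathbb R^m$,

$$d(x)-d(x_i)\le d(x)d(x_i)/m,\qquad d'(x_i)=0,\tag{3}$$

$$\sum_iv_i^2d''(x_i)\le\frac1m\Big\|\sum_iv_iP'(x_i)\Big\|_{\rm HS}^2 .\tag{4}$$

*Proof.* Since $\phi\phi^*$ is even and $2\pi$-periodic, the design maximizes $\Psi$ over all of $\mathbb R^m$. Moving the sensors to $\tilde x_i$ changes $2\Psi$ by
$$\log\det\Big(I+\frac1m\sum_i\big(P(\tilde x_i)-P(x_i)\big)\Big).$$
If only $x_i$ moves, to $x$, the determinant is
$$(1+d(x)/m)(1-d(x_i)/m)+d(x,x_i)^2/m^2,$$
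which is Fedorov's exchange formula [9]. It is at most one, and the first inequality follows. For $\tilde x_i=x_i+tv_i$, expansion to second order in $t$ gives the other two statements. ∎

### 3.2 A reference design

For $k\ge2$ and $0\le\tau\le1$, put

$$\beta_k(\tau)=\frac{k-1+\tau}2\prod_{i=1}^{k-1}\Big(1-\frac1{2(i+\tau)}\Big)^2 .$$

Then $\beta_k(0)=c_k$ and $\beta_k(1)=4c_{k+1}$. By Wallis' product, $c_k$ increases from $1/8$ to $1/(2\pi)$. Logarithmic differentiation gives $0<\beta_k'<4\beta_k$. In particular, $1/8\le\beta_k<1$.

Fix $\tau\in(0,1]$, and write $\kappa=k-1+\tau$ and $\beta=\beta_k(\tau)$. Set

$$a_0=a_k=1,\qquad a_j=\frac1{2(\kappa-j)+1}\quad(0<j<k),$$
$$\rho_j=\prod_{i=1}^{j-1}(1-a_i^2),\qquad h_j=(1+a_j)\rho_j\quad(1\le j\le k).$$

Multiplying out gives $h_k=\tau/\beta$. For $j<k$ we have $2\ge h_j\ge\prod_{l\ge1}(1-(2l+1)^{-2})=\pi/4$.

Define real functions by $g_0=1/\sqrt2$, $f_0=0$ and

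$$g_{j+1}+\mathrm if_{j+1}=e^{\mathrm ix}\big((1+a_j)g_j+\mathrm i(1-a_j)f_j\big),\qquad0\le j\le k.\tag{5}$$

We write $g=g_k$, so that $f_{k+1}=2g\sin x$.

Let $J$ be the symmetric tridiagonal $k\times k$ matrix with zero diagonal and
$$J_{j,j+1}=\tfrac12\sqrt{(1+a_{j-1})(1-a_j)}.$$
Its eigenvalues are simple and, as shown below, lie in $(-1,1)$. Write them as $\cos z_i$, with *nodes* $0<z_1<\dots<z_k<\pi$. Let $w_i$ be the squared first entry of the corresponding unit eigenvector. The *reference design* is the probability measure $\xi_*=\sum_iw_i\delta_{z_i}$.

**Lemma 3.2.**

1. For $1\le j\le k+1$, $f_j-e_j$ is a combination of $e_{j-2},e_{j-4},\dots$. The function $g$ is a cosine polynomial of degree $k$, with $g(\pi-x)=(-1)^kg(x)$. Its zeros in $[0,\pi]$ are the nodes.
2. The functions $f_1,\dots,f_k$ are orthogonal in $L^2(\xi_*)$, with squared norms $h_j$.
3. For all $x$,
$$\sum_{j<k}f_j^2/h_j+\beta f_k^2=\kappa-\beta g^2 .\tag{6}$$
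4. For all $x$, $gf_k'-f_kg'\ge\tau$.
5. We have $\tau/\kappa\le w_i\le1/\kappa$ and $\operatorname{tr}M_k(\xi_*)^{-1}\le\kappa/\tau$.
6. If $\tau=1$, the $\cos z_i$ are the zeros of the Legendre polynomial of degree $k$.

*Proof.* (1) Put $Z_j=g_j+\mathrm if_j$. Then $Z_1=\sqrt2e^{\mathrm ix}$ and $Z_{j+1}=e^{\mathrm ix}(Z_j+a_j\bar Z_j)$. By induction, $Z_j-\sqrt2e^{\mathrm ijx}$ is a real combination of the $e^{\mathrm ilx}$ with $|l|\le j-2$ and $l\equiv j \pmod 2$. This gives the form of $f_j$ and $g$.

By (5), $g_j\cos x+f_j\sin x=(1+a_{j-1})g_{j-1}$. Combining this with the real part of (5) gives, for $1\le j\le k$,

$$g_{j+1}=2g_j\cos x-(1+a_{j-1})(1-a_j)g_{j-1},\tag{7}$$
$$2f_j\sin x=(1+a_{j-1})(1+a_j)g_{j-1}-g_{j+1}.\tag{8}$$

By (7), $g_j=2^{j-1/2}\det(\cos x\,I-J_j)$ for $j\le k$, where $J_j$ is the leading $j\times j$ block of $J$. By (5), $g_j(0)>0$, so $I-J\succ0$. The spectrum of $J$ is symmetric, and therefore lies in $(-1,1)$.

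(2) The polynomials generated by a Jacobi matrix are orthogonal for its spectral measure. Thus $g_0,\dots,g_{k-1}$ are orthogonal in $L^2(\xi_*)$, with
$$\|g_j\|^2=\tfrac12\prod_{i=1}^j(1+a_{i-1})(1-a_i),$$
while $g_k$ and $g_{k+1}$ vanish at the nodes. Comparing leading coefficients, $e_i/(2\sin x)$ equals $g_{i-1}$ plus a combination of $g_0,\dots,g_{i-2}$. So (8) gives $\int f_je_i\,d\xi_*=0$ for $i<j$, and
$$\int f_je_j\,d\xi_*=(1+a_{j-1})(1+a_j)\|g_{j-1}\|^2=h_j .$$

(3) Let $E_j=|Z_j|^2/\rho_j$. For $1\le j<k$ we have $(1+a_j)/(1-a_j)=(\kappa-j+1)/(\kappa-j)$. Taking absolute values in (5) gives
$$(\kappa-j+1)E_j-(\kappa-j)E_{j+1}=2f_j^2/h_j .$$
Sum over $j$, using $E_1=2$ and $\tau E_k=2\beta(g^2+f_k^2)$.

(4) Let $U_j=g_jf_j'-f_jg_j'$. By (5), $U_1=2$ and $U_{j+1}=|Z_{j+1}|^2+(1-a_j^2)U_j$. Hence $U_k\ge2\rho_k=\tau/\beta\ge\tau$.

(5) Let $S=\sum_{j\le k}f_j^2/h_j$. The left side of (6) lies between $\tau S$ and $S$. So $S\le\kappa/\tau$ everywhere, and $S\ge\kappa$ at the nodes. By part (2), the square matrix $(\sqrt{w_i/h_j}\,f_j(z_i))$ is orthogonal, so $w_i=1/S(z_i)$. Also $\operatorname{tr}M_k(\xi_*)^{-1}=\int_0^\pi S\,dx/\pi$.

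(6) Now $w_i=1/k$ and $S\le k$. Thus $\operatorname{tr}(M_k(\xi_*)^{-1}M_k(\xi))\le k$ for every probability measure $\xi$. By the arithmetic–geometric mean inequality, $\xi_*$ maximizes $\det M_k$, as in [14]. For a uniform measure on $k$ points with cosines $t_i$, this determinant is proportional to
$$\prod_i(1-t_i^2)\prod_{i<j}(t_i-t_j)^2 .$$
Stieltjes' theorem [19, Theorem 6.7.1] states that this product is maximized on $[-1,1]^k$ only at the Legendre zeros. ∎

## 4 Answer to Question 2: Clusterization persists under analytic model error

In this section the Hilbert spaces, the forward operator and the covariances are arbitrary. A sensor at $x\in[0,\pi]$ applies a functional $\mathbf o_x$.

**Theorem 4.1.** Suppose that $x\mapsto\Gamma^{1/2}\mathcal F^*\mathbf o_x$ and $x\mapsto\Gamma_{\rm model}^{1/2}\mathbf o_x$ are real-analytic on a neighborhood of $[0,\pi]$. Suppose also that they have a common zero in $[0,\pi]$, and that the first is not identically zero. Then there is $C$ such that, for all $m$ and $\sigma>0$, every D-optimal design satisfies
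$$N\le C\log(2+m/\sigma^2).$$

*Proof.* Write $r=m/\sigma^2$. Constants $c,C>0$ below do not depend on $m$, $\sigma$ or the design.

Let $\chi_0(x)=\Gamma_{\rm model}^{1/2}\mathbf o_x$ and $\chi_1(x)=(\Gamma^{1/2}\mathcal F^*\mathbf o_x,\chi_0(x))$. For $l=0,1$, let $G_l$ be the Gram matrix of the vectors $\chi_l(x_i)/\sigma$. Then $G_0\preceq G_1$, $\|G_1\|\le Cr$, and
$$2\Psi=\log\det(I+G_1)-\log\det(I+G_0).$$
Put $v=v_1-v_0$, where
$$v_l(x)=\Big\langle\chi_l(x),\Big(I+\sigma^{-2}\sum_i\chi_l(x_i)\chi_l(x_i)^*\Big)^{-1}\chi_l(x)\Big\rangle .$$
The derivative of $2\Psi$ with respect to $x_i$ is $\sigma^{-2}v'(x_i)$. So $v'$ has at least $N-2$ distinct zeros in $(0,\pi)$.

We first bound $v'$ from below. With $G_t=G_0+t(G_1-G_0)$,
$$\sigma^{-2}\sum_iv(x_i)=\operatorname{tr}\big[(I+G_0)^{-1}-(I+G_1)^{-1}\big]=\int_0^1\operatorname{tr}\big[(I+G_t)^{-2}(G_1-G_0)\big]dt\ge\frac{2\Psi}{1+Cr}.$$
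Comparing with the design that puts all sensors at one fixed point of nonzero signal gives $\Psi\ge cr/(1+r)$. Hence $\max v\ge c(1+r)^{-2}$. Since $v$ vanishes at the common zero,
$$\max_{[0,\pi]}|v'|\ge c(1+r)^{-2}.$$

For an upper bound, choose a complex rectangle around $[0,\pi]$ on which $\chi_1$ and $\chi_1'$ are holomorphic and bounded. The inverse operators above are contractions, so $v'$ extends to the rectangle with $|v'|\le C$.

Map the rectangle conformally onto the unit disc. The image of $[0,\pi]$ is compact, so any two of its points $\zeta,\zeta_0$ satisfy $|\zeta-\zeta_0|/|1-\bar\zeta_0\zeta|\le\delta$ for a fixed $\delta<1$. Divide $v'$ by the Blaschke factors of the zeros found above and apply the maximum principle. This gives $\max_{[0,\pi]}|v'|\le C\delta^{N-2}$. Comparing the two bounds proves the theorem. ∎

The logarithm cannot be improved in this generality. Take point sensors, $\sigma=1$, no model error, and a state covariance that is diagonal in the sines with $\lambda_j=e^{-j}$. The grid $x_i=i\pi/(m+1)$ gives $2\Psi\ge\sum_{j\le m}\log(1+me^{-j})\ge c\log^2m$. A design with $N$ locations has $2\Psi\le N\log(1+Cm)$. So optimal designs have $N\ge c\log m$.

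The theorem is consistent with the mitigation result in [4, Section 4], which concerns $\sigma\to0$ with $m$ fixed.

## 5 D-Optimal Point Designs Without Model Error

This section proves Theorem 5.6. We first determine the posterior variance of an optimal design, together with its derivatives. We then use Proposition 3.1 to show that nearby sensors coincide.

If $s_k>c_k$, there is a unique $\tau\in(0,1)$ with

$$\beta_k(\tau)=(1-\tau)s_k .\tag{9}$$

We use the objects of Section 3.2 for this pair $(k,\tau)$. Equation (9) says that $h_k+1/s_k=1/\beta$.

Until Theorem 5.6, we consider a sequence of triples $(m,\sigma,k)$ with $k\to\infty$, and all statements refer to large $k$. We call a quantity:

- *negligible* if it is $O(k^{-A})$ for every $A$;
- *moderate* if it is $O(k^A)$ for some $A$;
- *appreciable* if it is positive and its reciprocal is moderate.

The letter $\epsilon$ denotes a positive negligible quantity that may change between occurrences. We write $X\approx Y$ when $X-Y$ is negligible. For functions, this is required uniformly and for each fixed order of derivative. We assume

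$$1/m\le\epsilon,\qquad s_k>c_k,\qquad s_{k+1}\le c_{k+1}+\epsilon.\tag{10}$$

### 5.1 Reduction to finitely many modes

Let $n=k$ if $s_ks_{k+1}\le1$, and $n=k+1$ otherwise. In the first case $s_{k+1}^2\le s_{k+1}/s_k$, and in the second $s_k^{-2}\le s_{k+1}/s_k$. Together with (2) and (10), this shows in both cases that

$$s_{n+1}\le\epsilon,\qquad1/s_{n-1}\le\epsilon .\tag{11}$$

Let $\mathbf e=(e_1,\dots,e_n)^t$, and define the $n\times n$ matrices
$$K=\frac m{\sigma^2}\big(\varphi_i\varphi_j\langle\Gamma e_i,e_j\rangle\big)_{i,j\le n},\qquad H(\xi)=M_n(\xi)+K^{-1}.$$
Let $D$ be diagonal, with $D_{jj}=0$ for $j<k$ and $D_{jj}=1/s_j$ for $k\le j\le n$.

**Lemma 5.1.**

1. We have $\log\det K\approx\sum_{j\le n}\log s_j$, and
$$K^{-1}\preceq(1+\epsilon)D+\epsilon I,\qquad D\preceq(1+\epsilon)K^{-1}+\epsilon I.\tag{12}$$
2. Uniformly over designs, $2\Psi\approx\log\det K+\log\det H(\xi)$.
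3. If $\|H(\xi)^{-1}\|$ is moderate, then $d(x,y)\approx\mathbf e(x)^tH(\xi)^{-1}\mathbf e(y)$.

*Proof.* (1) Let $\Pi$ project onto the span of $e_1,\dots,e_n$. The eigenvalues of $\sigma^2K/m$ are the nonzero eigenvalues of $\Gamma^{1/2}\mathcal F^2\Pi\Gamma^{1/2}$. This operator differs from $\Gamma^{1/2}\mathcal F^2\Gamma^{1/2}$ by at most $\|\Gamma\|\varphi_{n+1}^2\le\epsilon\lambda_n$ in norm. By Weyl's inequality, the eigenvalues of $K$ are $s_1,\dots,s_n$ up to negligible relative errors. This proves the first claim.

Let $\omega=\sum_{j<n}(K^{-1})_{jj}$. Assumption 2.1 gives $(K^{-1})_{jj}\le\sigma^2j^p/(bm\varphi_j^2)$, so $\omega s_{n-1}$ is moderate by (2). Hence $\omega$ and $\omega s_n$ are negligible. Since
$$(K^{-1})_{nn}\le\|K^{-1}\|\le(K^{-1})_{nn}+\omega,$$
we get $s_n(K^{-1})_{nn}\approx1$.

By the triangle inequality, $\sqrt{v^tK^{-1}v}$ is within $\sqrt\omega\,|v|$ of $\sqrt{(K^{-1})_{nn}}\,|v_n|$. Likewise, $\sqrt{v^tDv}$ is within $|v|/\sqrt{s_{n-1}}$ of $|v_n|/\sqrt{s_n}$. Squaring gives (12).

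(2) Write $\phi=\phi_0+\phi_1$, where $\phi_0$ contains the terms with $j\le n$. By (2) and (11), $\phi_1\approx0$. Take $\epsilon\ge\sup\|\phi_1\|$, and set
$$Q_0=\int\phi_0\phi_0^*\,d\xi,\qquad R=(1+1/\epsilon)\int\phi_1\phi_1^*\,d\xi.$$
Then $\operatorname{tr}R\le2\epsilon$. By Young's inequality,

$$Q\preceq(1+\epsilon)Q_0+R,\qquad Q_0\preceq(1+\epsilon)Q+R.\tag{13}$$

For $X\succeq0$, adding $R$ to $X$ raises $\log\det(I+X)$ by at most $\operatorname{tr}R$. Multiplying or dividing $Q_0$ by $1+\epsilon$ changes $\log\det(I+Q_0)$ by at most $n\epsilon$, because $Q_0$ has rank at most $n$. Hence $2\Psi\approx\log\det(I+Q_0)$.

Finally, $\phi_0=V\mathbf e$ for an operator $V$ with $V^*V=K$. So $\det(I+Q_0)=\det K\det H(\xi)$.

(3) We also have $V^*(I+Q_0)^{-1}V=H(\xi)^{-1}$. Thus $\chi=(I+Q_0)^{-1/2}\phi_0$ satisfies
$$\langle\chi(x),\chi(y)\rangle=\mathbf e(x)^tH(\xi)^{-1}\mathbf e(y),$$
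and $\chi$ and its derivatives are moderate. By (13),
$$(I+Q)^{-1}=(I+Q_0)^{-1/2}\,Y\,(I+Q_0)^{-1/2}\quad\text{with }Y\approx I.$$
Since $(I+Q_0)^{-1/2}\phi\approx\chi$, the claim follows. ∎

### 5.2 The posterior of an optimal design

Let $H_*=M_n(\xi_*)+D$. Put $s'=s_{k+1}$ if $n=k+1$, and $s'=0$ otherwise. In both cases $s'\approx s_{k+1}$. Define
$$W=(\beta-4s'\sin^2x)\,g^2,\qquad\gamma=\beta-4s'.$$
If $n=k$, then $\gamma\ge1/8$. If $n=k+1$, then $1-\tau=\beta/s_k$ is negligible, and $\beta_k(1)=4c_{k+1}$ gives

$$\gamma\approx4(c_{k+1}-s_{k+1}).\tag{14}$$

By (6), $g$ and all the $f_j$ are moderate. So are their derivatives, by Bernstein's inequality. In particular, $W\ge\gamma g^2\ge-\epsilon$.

**Lemma 5.2.** The kernel $d_*(x,y)=\mathbf e(x)^tH_*^{-1}\mathbf e(y)$ equals

$$\sum_{j<k}\frac{f_j(x)f_j(y)}{h_j}+\frac{f_k(x)f_k(y)}{h_k+1/s_k}+s'f_{k+1}(x)f_{k+1}(y).\tag{15}$$

Moreover, $d_*(x,x)=\kappa-W(x)$, $\operatorname{tr}H_*^{-1}\le k+1$, and

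$$s_1\cdots s_n\det H_*=(1+s_kh_k)\prod_{j<k}s_jh_j.\tag{16}$$

*Proof.* View $H_*$ as a quadratic form on the span of $e_1,\dots,e_n$. The change of basis to $f_1,\dots,f_n$ is unitriangular.

In the new basis, $M_n(\xi_*)$ is diagonal by Lemma 3.2(2) and because $f_{k+1}$ vanishes at the nodes. The matrix $D$ is unchanged, because $f_{k+1}$ has no $e_k$ component. So $H_*$ becomes diagonal, with entries $h_1,\dots,h_{k-1},h_k+1/s_k$ and, if $n=k+1$, also $1/s_{k+1}$. This gives (15) and (16).

The formula for $d_*(x,x)$ follows from (6). Integrating it against $dx/\pi$ bounds the trace. ∎

**Proposition 5.3.** Every D-optimal design satisfies
$$d(x,y)\approx d_*(x,y),\qquad M_k(\xi)\approx M_k(\xi_*),\qquad2\Psi\approx\sum_{j\le k}\log(1+s_jh_j).$$

*Proof.* Let $X=H_*^{-1/2}H(\xi)H_*^{-1/2}$. We bound its trace from above and its determinant from below.

Since $W$ vanishes at the nodes, $n=\operatorname{tr}(H_*^{-1}H_*)=\kappa+\operatorname{tr}(H_*^{-1}D)$. Therefore, by (12),
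$$\operatorname{tr}X=\int(\kappa-W)\,d\xi+\operatorname{tr}(H_*^{-1}K^{-1})\le n+\epsilon.$$

Round the weights of $\xi_*$, each by at most $1/m$, to obtain a design $\xi^\circ$ of $m$ sensors. Then $M_n(\xi^\circ)\approx M_n(\xi_*)$. By (12) and $H_*\succeq I/(k+1)$, we have $H(\xi^\circ)\succeq(1-\epsilon)H_*$. Optimality of $\xi$ and Lemma 5.1(2) give $\log\det X\ge-\epsilon$.

The eigenvalues $\mu_j$ of $X$ therefore satisfy $\sum_j(\mu_j-1-\log\mu_j)\le\epsilon$. Each term is nonnegative, so $X\approx I$. It follows that $H(\xi)^{-1}\approx H_*^{-1}$, and Lemma 5.1(3) gives the first claim.

On the first $k$ coordinates, $D\preceq8I$ and $H_*$ is moderate. So on that block $H(\xi)\approx H_*$, and $K^{-1}\approx D$ by (12). This gives the second claim.

The third follows from Lemma 5.1 and (16), because $1/(s_jh_j)$ is negligible for $j<k$. ∎

### 5.3 From close sensors to identical sensors

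By Proposition 5.3, each fixed derivative of $d$, $\psi$ and $P$ is moderate. By (3), an interval on which $d''<0$ contains at most one sensor location. The next lemma treats the degenerate maximum that occurs when a cluster splits.

**Lemma 5.4.** Consider a D-optimal design and an interval of negligible length that contains at least four sensors. If the minimum of $-d^{(4)}$ on the interval is appreciable, these sensors occupy at most two locations.

*Proof.* By Rolle's theorem, $d'$ has at most three zeros in the interval. Suppose that there are three locations $y_1<y_2<y_3$, and write
$$d'(x)=-(x-y_1)(x-y_2)(x-y_3)R(x).$$
By the Hermite–Genocchi formula for divided differences, $R$ is an average of $-d^{(4)}/6$. So $R$ is appreciable on $[y_1,y_3]$ and has a moderate Lipschitz constant. Let $L$ be a moderate bound for that constant and for $\|P'''\|_{\rm HS}$.

Put $\ell=y_2-y_1$, $\ell'=y_3-y_2$ and $\alpha=\ell/(\ell+\ell')$. Then
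$$d''(y_1)=-\ell(\ell+\ell')R(y_1),\qquad d''(y_2)=\ell\ell'R(y_2),\qquad d''(y_3)=-\ell'(\ell+\ell')R(y_3).$$

If two sensors were at $y_2$, giving them the values $v_i=\pm1$ would violate (4). So an outer location carries two sensors, and by symmetry we may take it to be $y_3$. In (4), choose:

- $v_i=1$ for the sensor at $y_2$;
- $v_i=-(1-\alpha)$ for one sensor at $y_1$;
- $v_i=-\alpha/2$ for two sensors at $y_3$;
- $v_i=0$ for all others.

Since $(1-\alpha)\ell=\alpha\ell'$, the left side of (4) is
$$\ell\ell'\Big[R(y_2)-(1-\alpha)R(y_1)-\frac\alpha2R(y_3)\Big]\ge\alpha\ell\ell'\Big[\frac{R(y_3)}2-2L\ell'\Big].$$
Since $y_2=(1-\alpha)y_1+\alpha y_3$, the sum $\sum_iv_iP'(x_i)$ is a linear interpolation error. So the right side of (4) is at most
$$(L\ell\ell')^2=\alpha\ell\ell'\cdot L^2\ell'(\ell+\ell').$$
Dividing by $\alpha\ell\ell'$ shows that $R(y_3)$ is negligible, a contradiction. ∎

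**Proposition 5.5.** Consider any D-optimal design.

1. If $s_k-c_k$ and $c_{k+1}-s_{k+1}$ are appreciable, then $N=k$. The ordered locations $y_i$ and their multiplicities $m_i$ satisfy $y_i\approx z_i$ and $m_i/m\approx w_i$.
2. If $s_{k+1}\approx c_{k+1}$, then $N\in\{k,k+1\}$.

*Proof.* In both cases $\tau$ is appreciable. In the first, (9) and $\beta_k'<4$ give $s_k-c_k=O(\tau)$ when $\tau\le1/2$. In the second, $1/s_k$ is negligible, so $n=k+1$ and $\tau\approx1$.

We make three observations that apply to both cases.

*(i) The value $W(x_i)$ is negligible at every sensor.* Apply (3) with $x$ a node, and use $d\approx\kappa-W$ and $W\ge-\epsilon$.

*(ii) The zeros of $g$ are nondegenerate.* By Lemma 3.2(4), $\min(|g|+|g'|)$ is appreciable. Since $g''$ is moderate, the nodes are appreciably separated. By Taylor's theorem, any point of $[0,\pi]$ where $g$ is negligible lies within negligible distance of a node.

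*(iii) If all sensors lie within negligible distance of nodes, then the fraction near $z_i$ is $\approx w_i$.* To see this, let $L_i$ be the combination of $e_1,\dots,e_k$ with $L_i(z_j)=\delta_{ij}$. By Lemma 3.2(5), its coefficient vector has squared norm at most $\kappa/\tau$. So $L_i$ and $L_i'$ are moderate, and the fraction is $\approx\int L_i^2\,d\xi$. By Proposition 5.3, this is $\approx\int L_i^2\,d\xi_*=w_i$. Since $w_i\ge\tau/\kappa$, the number of sensors near each node tends to infinity.

For part (1), $\gamma$ is appreciable by (14), or because $n=k$. By (i) and (ii), all sensors lie within negligible distance of nodes. Moreover, $W''(z_i)\ge2\gamma g'(z_i)^2$ is appreciable. Hence $d''<0$ on each of these negligible neighborhoods, and each holds at most one location. Observation (iii) completes the proof of part (1).

For part (2), $\gamma$ is negligible by (14). So $W\approx\beta q^2$, where $q=g\cos x$. By (i), $g^2\cos^2x$ is negligible at every sensor. With (ii), this puts every sensor within negligible distance of a node or of $\pi/2$. Also $M_k(\xi)$ is invertible, by Proposition 5.3 and Lemma 3.2(5). Thus $N\ge k$.

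Suppose that $k$ is even. Then $g'(\pi/2)=0$, so $|g(\pi/2)|$ is appreciable and the nodes are appreciably far from $\pi/2$. Therefore $|q'|$ is appreciable at all $k+1$ zeros of $q$. Near each of them $d''<0$, so $N\le k+1$.

Suppose that $k$ is odd. Then $\pi/2$ is a node. As before, each of the other $k-1$ nodes accounts for at most one location. At the center,
$$(q^2)^{(4)}(\pi/2)=24\,g'(\pi/2)^2$$
is appreciable. By (iii) and Lemma 5.4, the center accounts for at most two locations. Again $N\le k+1$. ∎

### 5.4 Answer to Question 1

**Theorem 5.6 (D-optimal designs of point sensors).** Let Assumption 2.1 hold, and let $\Gamma_{\rm model}=0$. Given $m$ and $\sigma>0$, let:

- $s_j=m\lambda_j/\sigma^2$, and $k\ge2$ be the largest index with $s_k>c_k$;
- $\tau$ solve (9), and $\kappa=k-1+\tau$;
- $\beta,z_i,w_i,h_j,f_j,g$ be as in Section 3.2;
- $\eta_j=mh_j$ for $j\le k$, and $\eta_{k+1}=0$.

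For every $A>0$ there is $B$, depending only on $A$, $\mathcal F$ and $\Gamma$, with the following property. If $k\ge B$ and $m\ge k^B$, then every D-optimal design satisfies:

1. The number of distinct locations is $N=k$, with two possible exceptions. It may be $k-1$ if $s_k-c_k<k^{-A}$, and it may be $k+1$ if $c_{k+1}-s_{k+1}<k^{-A}$.
2. If neither of these inequalities holds, the ordered locations $y_i$ and their multiplicities $m_i$ satisfy
$$|y_i-z_i|\le k^{-A},\qquad|m_i/m-w_i|\le k^{-A}.$$
3. The information gain satisfies
$$\Big|\Psi-\frac12\sum_{j=1}^k\log(1+\sigma^{-2}\lambda_j\eta_j)\Big|\le k^{-A}.$$
4. Up to a uniform error of $k^{-A}\sigma^2/m$, the posterior covariance of $u(x)$ and $u(y)$ is
$$\sum_{j=1}^{k+1}\frac{f_j(x)f_j(y)}{\lambda_j^{-1}+\sigma^{-2}\eta_j}.$$
5. Up to the same error, the posterior variance of $u(x)$ is
$$\frac{\sigma^2}m\Big(\kappa-(\beta-4s_{k+1}\sin^2x)\,g(x)^2\Big).$$

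For fixed $\sigma$, the conditions $k\ge B$ and $m\ge k^B$ hold for all large $m$.

*Proof.* Suppose that for some $A$ there is a counterexample for every $B=1,2,\dots$. These counterexamples form a sequence that satisfies (10). Parts (3)–(5) hold eventually along it, by Proposition 5.3 and Lemma 5.2. For part (4) we also use that $s'\approx s_{k+1}$ and that $1/s_j$ is negligible for $j<k$.

Pass to a subsequence on which each of the nonnegative numbers $s_k-c_k$ and $c_{k+1}-s_{k+1}$ is either appreciable or negligible.

- If both are appreciable, Proposition 5.5(1) gives parts (1) and (2).
- If $c_{k+1}-s_{k+1}$ is negligible, Proposition 5.5(2) gives $N\in\{k,k+1\}$.
- If $s_k-c_k$ is negligible, then (10) also holds with $k-1$ in place of $k$. Proposition 5.5(2), applied with that index, gives $N\in\{k-1,k\}$.

In the last two cases, part (1) holds and part (2) is vacuous. So all five parts hold eventually, a contradiction.

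Finally, fix $\sigma$ and let $m\to\infty$. Then $k\to\infty$, and $m>\sigma^2/(8\lambda_k)$ grows faster than any power of $k$. ∎

Parts (3) and (4) have the same form as the conclusions of [4, Theorem 5.7], with the triangular system $f_j$ in place of the prior eigenvectors. Part (5) shows what becomes of water-filling. Unit-norm measurements level the posterior variance across eigenvectors. Point sensors level its peaks across the rod, at height $\sigma^2\kappa/m$, and they sit on those peaks.

**Corollary 5.7.** In the model problem of Section 1.2, with $T$ and $\sigma$ fixed, every D-optimal design has
$$N=\sqrt{\frac{\log m}{2\pi^2T}}+O(1).$$
Let $t_1>\dots>t_k$ be the Legendre zeros of degree $k$. For each $A>0$ and all $m$ in a set of logarithmic density one, every D-optimal design satisfies
$$N=k,\qquad|\cos y_i-t_i|\le k^{-A},\qquad|m_i/m-1/k|\le k^{-A}.$$

*Proof.* The first claim follows from $|N-k|\le1$, $s_k>1/8$ and $s_{k+1}<1$.

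For $\tau\ge1/2$, the entries of $J$ are Lipschitz in $\tau$ with an absolute constant. Also $1-\tau\le1/s_k$. When $s_k\ge2$, Weyl's inequality and Lemma 3.2(5)–(6) therefore give
$$\cos z_i=t_i+O(1/s_k),\qquad w_i=1/k+O(1/s_k).$$
By the theorem with exponent $A+1$, the second claim holds for large $m$ whenever $s_k\ge k^{A+1}$ and $s_{k+1}\le1/10$.

The values of $\log m$ that give a particular $k$ range over an interval whose length has order $k$. The two conditions remove a portion of length $O(\log k)$. ∎

For $k=2$, the Legendre locations on the unit rod are $0.304$ and $0.696$. This case lies outside the asymptotic statement, but it is close to the clusters at $0.31$ and $0.69$ computed in [4].

## 6 Answer to Question 3: No clusterization on a ring

Now let the state be a stationary Gaussian field on $\mathbb R/2\pi\mathbb Z$, with covariance $\sum_{j\in\mathbb Z}\lambda_je^{\mathrm ij(x-y)}$ and $\lambda_{-j}=\lambda_j$. Assume that for some $a,b,p>0$,

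$$b(1+|j|)^{-p}\le\lambda_je^{aj^2}\le1/b.\tag{17}$$

This covers the periodic heat equation, and it allows exactly the eigenvalues of Section 1.2 for $j\ge1$.

**Theorem 6.1.** Assume (17) and fix $\sigma$. For all large $m$, a design of point sensors is D-optimal if and only if it consists of $m$ equally spaced points.

*Proof.* Write $\hat\xi(q)=\int e^{\mathrm iqx}d\xi$ and $\Lambda=\sum_{q=1}^{m-1}|\hat\xi(q)|^2$. By Newton's identities, $\Lambda=0$ exactly for equally spaced designs. Rotations preserve $\Psi$, so we may assume that $\hat\xi(m)\ge0$.

We first show that

$$1-\hat\xi(m)\le8m\Lambda.\tag{18}$$

This is clear if $\Lambda\ge1/(8m)$, so suppose otherwise. The matrix $(\hat\xi(j-l))_{0\le j,l\le m}$ is singular, since $\xi$ has at most $m$ atoms. Its block on the indices $1,\dots,m-1$ is within $\sqrt{2m\Lambda}<1/2$ of the identity. Its block on $\{0,m\}$ has least eigenvalue $1-\hat\xi(m)$. The block coupling these two index sets has squared norm at most $2\Lambda$. The Schur complement on $\{0,m\}$ is singular, so $1-\hat\xi(m)\le4\Lambda$. This proves (18).

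Put $s_j=m\lambda_j/\sigma^2$, $S=\sum_js_j$ and $\omega_q=\sum_js_js_{j+q}$. On $\ell^2(\mathbb Z)$ we have
$$2\Psi=\log\det(I+Q),\qquad Q_{jl}=\sqrt{s_js_l}\,\hat\xi(j-l).$$
Let $Q^\circ$ and $\Psi^\circ$ belong to the equally spaced design that contains $0$. Then $Q^\circ=\sum_{r\bmod m}v_rv_r^*$, where $v_r$ has entries $\sqrt{s_j}$ for $j\equiv r$ and zero elsewhere. Hence
$$(I+Q^\circ)^{-1}=I-\sum_r\frac{v_rv_r^*}{1+|v_r|^2}.$$

Let $E=Q-Q^\circ$, which has trace zero, and let $F(t)=\log\det(I+Q^\circ+tE)$. Using $1-\cos l\theta\le l^2(1-\cos\theta)$ and (18),
$$F'(0)=\sum_r\frac{\sum_{j,l\equiv r}s_js_l\,(1-\operatorname{Re}\hat\xi(j-l))}{1+|v_r|^2}\le16m\Lambda\sum_{l\ge1}l^2\omega_{lm}.$$
For $0\le t\le1$ we have $0\preceq Q^\circ+tE\preceq SI$, so
$$F''(t)\le-\frac{\|E\|_{\rm HS}^2}{(1+S)^2}\le-\frac{2\Lambda\min_{0<q<m}\omega_q}{(1+S)^2}.$$
Taylor's theorem now gives
$$2(\Psi-\Psi^\circ)\le\Lambda\Big[16m\sum_{l\ge1}l^2\omega_{lm}-\frac{\min_{0<q<m}\omega_q}{(1+S)^2}\Big].$$

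Since $j^2+(j+q)^2=q^2/2+2(j+q/2)^2$, assumption (17) implies
$$c\,m^2(1+q)^{-2p}e^{-aq^2/2}\le\omega_q\le C\,m^2e^{-aq^2/2}\qquad(q\ge1).$$
Also $S=O(m)$. The ratio of the first term in the bracket to the second is thus at most a polynomial in $m$ times $e^{-am}$. For large $m$ the bracket is negative, and so $\Psi<\Psi^\circ$ whenever $\Lambda>0$. ∎

The same eigenvalues can therefore lead to $\Theta(\sqrt{\log m})$ locations on the rod and to $m$ locations on the ring. The ring also shows that the common-zero hypothesis of Theorem 4.1 cannot simply be dropped.
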